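\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{A Kraft Inequality for Treaps and the Limits of Learned Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learned treap of Lin, Luo and Woodruff uses predicted frequencies as priorities. With exact predictions and shuffled keys, it keeps the $i$-th most frequent item at expected depth $2H_i-1$, asymptotically $39\%$ above $\log_2 i$. We ask how much of this gap a better predictor can close if it may use the keys, the frequencies and the input distribution, but does not see which other items are stored. For $n$ i.i.d.\ items with an atomless key distribution, the answer is at most $0.82$ comparisons per access, for every $n$ and any dependence between an item's key, frequency and priority. When each item of a known finite universe is stored independently with probability $p$, the leading constant $2$ can be lowered, but not below $p/\ln\frac{2}{2-p}$. By replacing the shuffle with explicit assignments of keys, we come within $1\%$ of this constant for every $p$, and we show that the optimal constant is $2-p/2+O(p^2\log(1/p))$ as $p\to0$. The lower bounds follow from an extension of Kraft's inequality to the expected depths in a randomly sampled treap.
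\end{abstract}

\section{Introduction}

A treap is a binary search tree whose shape is determined by one priority per item. Random priorities give expected depth about $2\ln n$ for a typical item \cite{SA96}. Lin, Luo and Woodruff \cite{LLW22} proposed to learn the priorities, taking the priority of an item to be its predicted access frequency. If the predictions are exact and the frequency order is random relative to the key order, then the item of rank $i$ has expected depth $2H_i-1$ \cite[Theorem 3.1]{LLW22}. The second condition can be enforced by replacing the keys with random numbers \cite[Section 3.6]{LLW22}. We call the result the \emph{shuffled learned treap}.

A binary tree has room for the item of rank $i$ at depth about $\log_2 i\approx1.44\ln i$, so counting nodes does not explain the constant $2$. Nor does the treap format explain it, since every search tree is a treap for suitable priorities. A predictor could try to close the gap by favoring keys that split the data evenly. It would only have to score each item without knowing which other items are stored. This restriction is what allows a learned treap to insert and delete items without recomputing other priorities.

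We determine how much such a predictor can gain on random data. Our results are as follows.
\begin{itemize}
\item \textbf{A Kraft inequality.} Fix any keys and priorities, and store each item independently with probability $p$. Let $d_J$ be the expected cost of an unsuccessful search in the gap $J$ between consecutive keys of the universe. Then
\[
\sum_J\left(1-\frac p2\right)^{d_J/p}\le\frac{2-p}{p}
\]
(Corollary~\ref{cor:kraft}). At $p=1$ this is Kraft's inequality. As $p\to0$, its base $2$ turns into $\sqrt{\ee}$.

\item \textbf{Independent items.} Suppose the items are i.i.d., keys have an atomless distribution, and frequencies have finite mean. Then no predictor that scores items individually saves more than $0.82$ comparisons per access over the shuffled learned treap (Theorem~\ref{thm:iid}). If the keys are i.i.d.\ and atomless but the frequency vector is fixed, the constant $2$ is still optimal, with a doubly logarithmic error term (Theorem~\ref{thm:fixed}).

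\item \textbf{Finite universes.} Suppose each item of a known universe is stored independently with probability $p$, and keys may be reassigned as in the shuffle. The best coefficient $C(p)$ of $\ln(\text{rank})$ satisfies
\[
\frac{p}{\ln\frac2{2-p}}\;\le\;C(p)\;\le\;\frac{(2-p)\log_2(2-p)}{1-p}\;<\;2\qquad(0<p<1).
\]
The two bounds always differ by less than $1\%$ (Theorems~\ref{thm:general} and~\ref{thm:stratified}). A second construction shows that the lower bound has the correct slope at $p=0$ (Theorem~\ref{thm:reversal}).
\end{itemize}

\subsection{Motivation for Key-Dependent Priorities}

The predictors in the experiments of \cite{LLW22} are neural networks that read the key, so their outputs need not be independent of it. On both real datasets in that paper, shuffling the keys reduced the number of comparisons. This suggests asking whether dependence between keys and priorities can ever be useful.

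On small inputs it can. Draw three keys uniformly from $[0,1]$ and give the key $x$ the priority $-|x-\frac12|$. The root is the median exactly when the other two keys lie on opposite sides of $\frac12$. This has probability $\frac12$, compared with $\frac13$ for random priorities. The expected sum of depths therefore falls from $\frac{17}3$ to $\frac{11}2$. A predictor that repeated this gain at every scale would lower the leading constant. Our results show that for i.i.d.\ continuous data the gains over all scales add up to less than one comparison, whereas for a sample of positive density they do accumulate.

\subsection{Related Work}

Seidel and Aragon \cite{SA96} analyze treaps with random priorities, including a weighted version. Following \cite{LLW22}, Cao et al.\ \cite{CCC22} combine predictions with random offsets and obtain static optimality up to a constant factor without shuffling. They also give bad inputs for particular priority rules, as do Zeynali, Kamali and Hajiesmaili \cite{ZKH24}. In those lower bounds the input is chosen against the rule. In ours, the predictor is chosen with full knowledge of the input distribution. The only earlier lower bounds on access cost that we know for this setting are the counting and entropy bounds valid for every tree \cite{Kra49,Meh75}, which cannot give a coefficient above $1/\ln2$.

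Both of our input models have been used to study the height of search trees. Random sampling from a fixed insertion sequence is the partial deletion model of Manthey and Reischuk \cite{MR07}. Trees built from i.i.d.\ pairs of keys and priorities are studied by Corsini, Dubach and F\'eray \cite{CDF24} under the name of permuton samples, and this is the closest work to ours. They determine the asymptotic height under assumptions on the density. They also conjecture that independent coordinates minimize the height to first order, so the idea that independence should be extremal is theirs. We do not treat the height. Our bounds concern the weighted access cost and hold for every input size.

Our second construction uses the bit-reversal order of van der Corput \cite{vdC35}. Search trees built from equidistributed sequences, without sampling, are studied by Dekking and van der Wal \cite{DW02}.

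\section{Preliminaries}

We write $H_i=\sum_{j\le i}1/j$. The sequence $H_i-\ln(i+1)$ increases to Euler's constant $\gamma$. For $p\in(0,1]$ we put
\[
q=1-p,\qquad \rho=1-\frac p2=\frac{1+q}2,\qquad \beta=\ln\frac1\rho,\qquad c(p)=\frac p\beta,
\]
with the convention $0^0=1$. Since $p/2\le\beta\le p/(2-p)$, we have $2-p\le c(p)\le2$. Moreover $c(1)=1/\ln2$, and $c(p)=2-p/2+O(p^2)$.

\medskip\noindent\textbf{Treaps:} A treap is a binary search tree on the keys in which every node has higher priority than its children. Ties between priorities are broken by independent uniform labels, which we regard as part of the priorities. The root has depth $1$, and the cost of an access is the depth of the accessed item. An item $y$ is an ancestor of $x$ exactly when $y$ has the highest priority among the stored items with keys between those of $x$ and $y$, inclusive \cite{SA96}. In particular, discarding all items outside an interval of keys cannot increase the depth of an item inside it.

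\medskip\noindent\textbf{Sampled Universes:} A \emph{universe} consists of items $e_1,\dots,e_N$ with frequencies $f_1\ge\dots\ge f_N\ge0$. A \emph{layout} gives the items distinct real keys and distinct priorities. It may be random, and it may depend on $p$ and on all the frequencies. Since a layout chooses the keys too, our lower bounds cover both treaps that keep the original keys and treaps that reassign them.

After the layout is chosen, each item is stored independently with probability $p$. Let $\delta(x)$ be the expected depth of $x$ given that it is stored. The expected total access cost is then $p\sum_if_i\delta(e_i)$. Given that $e_i$ is stored, its rank among the stored items is $1+\Bin(i-1,p)$, with mean
\[
r_i=1+p(i-1).
\]
The shuffled learned treap is the layout with independent uniform keys and priorities decreasing in $i$. It has $\delta(e_i)=2\ln r_i+O(1)$. We define $C(p)$ as the infimum of the numbers $C$ for which there is a $C'$ such that every universe has a layout with $\sum_if_i\delta(e_i)\le\sum_if_i(C\ln r_i+C')$.

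Fix a layout. Let $b(x,y)$ be the number of items of the universe whose key is strictly between those of $x$ and $y$ and whose priority is higher than that of $y$. By the ancestor criterion,
\begin{equation}\label{eq:load}
\delta(x)=1+pD(x),\qquad\text{where}\quad D(x)=\sum_{y\text{ of higher priority than }x}q^{\,b(x,y)}.
\end{equation}
We call $D(x)$ the \emph{load} of $x$. The $N$ keys cut the real line into $N+1$ \emph{gaps}. The load $D(J)$ of a gap is the load of an additional item of lowest priority placed in $J$. An unsuccessful search in $J$ makes $d_J=pD(J)$ comparisons in expectation.

\medskip\noindent\textbf{Independent Items:} In our second model, the stored items are $n$ i.i.d.\ triples $(X_j,W_j,P_j)$ of key, frequency and priority. We assume that $X_j$ is real with an atomless distribution, and that $W_j\ge0$ has finite mean. The joint distribution is otherwise arbitrary. For example, $P_j$ may be the output of any fixed predictor that reads the key, the true frequency and further features of item $j$.

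\section{Limits of Learned Treaps}

We prove the Kraft inequality in Section~\ref{sec:kraft} and apply it to sampled universes in Section~\ref{sec:general}. Section~\ref{sec:iid} obtains the bound for independent items by letting $p$ tend to $0$. Section~\ref{sec:fixed} treats fixed frequency vectors, including the Zipfian distribution.

\subsection{A Kraft Inequality for Sampled Treaps}\label{sec:kraft}

Kraft's inequality can be proved by inserting the items in order of decreasing priority: each insertion splits one gap and preserves $\sum_J2^{-D(J)}$. When $p<1$, an insertion also raises the loads of the other gaps, because the items separating them from the new item may be absent. We account for this with a potential that includes a charge for the difference between the loads of neighboring gaps.

Call $F:\mathbb R\to[0,\infty)$ \emph{admissible} if it is convex and differentiable and $F'$ is concave. For such an $F$, define the symmetric function
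\[
\Lambda(a,b)=\frac{F(a)+F(b)}2+\frac{2q}{p^2}\left(F(a)+F(b)-2F\Big(\frac{a+b}2\Big)\right).
\]

\begin{lemma}\label{lem:local}
Let $F$ be admissible, let $t\ge0$, and put $a'=a+t$ and $b'=b+qt$. Then
\[
\Lambda(a',b')-\Lambda(a,b)\le\frac\rho p\Big(\big(F(b)-F(b')\big)-\big(F(a)-F(a')\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $z=(a+b)/2$, so that $(a'+b')/2=z+\rho t$. The coefficient of $F(a)+F(b)$ in $\Lambda$ is $\frac12+\frac{2q}{p^2}=\frac{2\rho^2}{p^2}$, and
\[
\frac{2\rho^2}{p^2}-\frac\rho p=\frac{2\rho q}{p^2},\qquad \frac{2\rho^2}{p^2}+\frac\rho p=\frac{2\rho}{p^2}.
\]
Hence the right side of the claim minus the left side equals
\begin{align*}
&\frac{2\rho q}{p^2}\big(F(a)-F(a+t)\big)+\frac{2\rho}{p^2}\big(F(b)-F(b+qt)\big)-\frac{4q}{p^2}\big(F(z)-F(z+\rho t)\big)\\
&\qquad=\frac{2\rho q}{p^2}\int_0^t\Big(2F'(z+\rho s)-F'(a+s)-F'(b+qs)\Big)\,ds.
\end{align*}
The point $z+\rho s$ is the midpoint of $a+s$ and $b+qs$. Since $F'$ is concave, the integrand is nonnegative.
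\end{proof}

\begin{theorem}\label{thm:kraft}
For every fixed layout, every $p\in(0,1]$ and every admissible $F$,
\[
\sum_{\text{items }x}\Big(\rho F(D(x))-F(D(x)+1)\Big)+\frac p2\sum_{\text{gaps }J}F(D(J))\le\rho F(0).
\]
\end{theorem}
\begin{proof}
Insert the items of the universe in order of decreasing priority. At each stage, consider the gaps and loads defined by the items inserted so far. For an inserted item $y$, let $y^-$ and $y^+$ be the two gaps next to it. Let $J_{\min}$ and $J_{\max}$ be the leftmost and rightmost gaps, and define
\[
\Phi=\sum_{y\text{ inserted}}\Lambda\big(D(y^-),D(y^+)\big)+\frac\rho p\Big(F(D(J_{\min}))+F(D(J_{\max}))\Big).
\]
Initially there is a single gap, of load $0$, so $\Phi=\frac{2\rho}pF(0)$.

Consider the insertion of $x$. By \eqref{eq:load}, the gap that receives $x$ has load $D(x)$. Split this gap at $x$ and let both halves inherit that load. Let $J_0,\dots,J_k$ be the gaps to the right of $x$, in order. Exactly $j$ earlier items separate $x$ from $J_j$, so the insertion raises the load of $J_j$ by $q^j$. Let $\Delta_j$ be the old value of $F(D(J_j))$ minus the new value.

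By Lemma~\ref{lem:local} with $t=q^{j-1}$, the term of the item between $J_{j-1}$ and $J_j$ changes by at most $\frac\rho p(\Delta_j-\Delta_{j-1})$. The term of $J_{\max}$ changes by $-\frac\rho p\Delta_k$. These bounds telescope, so the total change to the right of $x$ is at most
\[
-\frac\rho p\Delta_0=-\frac\rho p\big(F(D(x))-F(D(x)+1)\big).
\]
This also holds when $k=0$, and the same bound holds on the left. The new term of $x$ is $\Lambda(D(x)+1,D(x)+1)=F(D(x)+1)$. Since $1+2\rho/p=2/p$, the insertion changes $\Phi$ by at most
\[
-\frac2p\Big(\rho F(D(x))-F(D(x)+1)\Big).
\]

Finally, convexity gives $\Lambda(a,b)\ge(F(a)+F(b))/2$. As $F\ge0$ and $\rho/p\ge\frac12$, the final potential is at least $\sum_JF(D(J))$. Summing the changes and multiplying by $p/2$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:kraft}
Every fixed layout satisfies $\sum_J(1-p/2)^{d_J/p}\le(2-p)/p$.
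\end{corollary}
\begin{proof}
The function $F(D)=\rho^D$ is admissible, and for it the sum over items vanishes.
\end{proof}

\subsection{General Distributions}\label{sec:general}

To handle arbitrary frequencies, we need a bound for any chosen set of items, however the remaining items are arranged around it. We obtain one by truncating the exponential.

\begin{lemma}\label{lem:class}
For every fixed layout and every set $A$ of $K$ items,
\begin{align*}
\sum_{x\in A}\delta(x)&\ge c(p)\left(K+\frac{2-p}p\right)\ln\left(1+\frac{pK}{2-p}\right)-K\\
&=\int_0^K\left(c(p)\ln\Big(1+\frac{py}{2-p}\Big)+c(p)-1\right)dy.
\end{align*}
\end{lemma}
\begin{proof}
Let $\varphi(w)=\ee^w-1-w$ for $w\ge0$ and $\varphi(w)=0$ for $w\le0$. Its derivative $\max\{\ee^w-1,0\}$ is nondecreasing and convex. Thus $F(D)=\varphi(v-\beta D)$ is admissible for every $v\ge0$. We claim that for all real $w$,
\begin{equation}\label{eq:chi}
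\rho\varphi(w)-\varphi(w-\beta)\ge\max\left\{0,\ \frac p2(1+w)-\beta\right\}.
\end{equation}
The left side is nonnegative because $\ee^{-w}\varphi(w)$ is nondecreasing and $\rho=\ee^{-\beta}$. This settles the case $w<0$, since $\beta\ge p/2$. For $w\ge0$, use $\varphi(w-\beta)\le\rho\ee^w-1-w+\beta$. The exponentials cancel and leave $(1-\rho)(1+w)-\beta$, as claimed.

Apply Theorem~\ref{thm:kraft} and drop the terms of the gaps and of the items outside $A$, which are nonnegative. By \eqref{eq:chi} with $w=v-\beta D(x)$,
\[
\frac{pK}2(1+v)-\beta K-\frac\beta2\sum_{x\in A}pD(x)\le\rho(\ee^v-1-v).
\]
Choose $v=\ln(1+pK/(2\rho))$, so that $\rho(\ee^v-1)=pK/2$. Rearranging gives
\[
\sum_{x\in A}pD(x)\ge\frac{pK+2\rho}{\beta}\,v-2K.
\]
The inequality follows from \eqref{eq:load} and $2\rho=2-p$. The integral form is verified by differentiating in $K$.
\end{proof}

At $p=1$ the bound reads $(K+1)\log_2(K+1)-K$. This is exactly the sum of the depths in a perfect binary tree with $K$ nodes.

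\begin{theorem}\label{thm:general}
For every universe, every $p\in(0,1]$ and every layout,
\[
\sum_if_i\,\delta(e_i)\ge\sum_if_i\big(c(p)\ln r_i-1\big).
\]
In particular, $C(p)\ge c(p)=p/\ln\frac2{2-p}$.
\end{theorem}
\begin{proof}
By conditioning, we may assume the layout is fixed. For $y\ge i-1$ we have $1+py/(2-p)\ge r_i/2$. Since $\ln2<1$, the integrand in Lemma~\ref{lem:class} is at least $c(p)\ln r_i-1$ on $[i-1,i]$. Hence, for every $K$,
\[
\sum_{i\le K}\delta(e_i)\ge\sum_{i\le K}\big(c(p)\ln r_i-1\big).
\]
Multiply by $f_K-f_{K+1}\ge0$, where $f_{N+1}=0$, and sum over $K$. For the bound on $C(p)$, take equal frequencies and let $N\to\infty$.
\end{proof}

\subsection{Independent Items}\label{sec:iid}

Let $W_{(1)}\ge\dots\ge W_{(n)}$ be the sorted frequencies of $n$ independent items. The shuffled learned treap has expected total cost $\E\sum_iW_{(i)}(2H_i-1)$. We show that no predictor improves on this by more than $0.82$ times the expected total frequency.

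\begin{theorem}\label{thm:iid}
Let $(X_j,W_j,P_j)$, $1\le j\le n$, be i.i.d., where $X_j$ is atomless and $W_j\ge0$ has finite mean. The treap with keys $X_j$ and priorities $P_j$ satisfies
\[
\E\sum_{j=1}^nW_j\depth(j)\ \ge\ \E\sum_{i=1}^nW_{(i)}\big(2H_i-1-0.82\big).
\]
\end{theorem}
\begin{proof}
The case $n=1$ is trivial, so let $m=n-1\ge1$. Fix $w\ge0$ and call an item \emph{heavy} if its frequency exceeds $w$. Let $M_j$ be the indicator that item $j$ is heavy, let $a=\E M_1$, and let $K=\sum_{j\le n}M_j$. It suffices to prove
\begin{equation}\label{eq:layer}
n\,\E[M_1\depth(1)]\ge\E\sum_{i\le K}(2H_i-1)-0.82\,na,
\end{equation}
because integrating \eqref{eq:layer} over $w\in[0,\infty)$ gives the theorem.

Let $I$ be the indicator that item $2$ has higher priority than item $1$. Conditionally on these two items, let $V$ be the probability that a fresh item has its key between theirs and has higher priority than item $2$. By the ancestor criterion,
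\begin{equation}\label{eq:binomial}
\E[M_1\depth(1)]=a+m\,\E\big[M_1I(1-V)^{m-1}\big].
\end{equation}

Now form a universe from $N>n$ i.i.d.\ items, use their keys and priorities as the layout, and put $p=m/N$. Apply Lemma~\ref{lem:class} to the set of heavy items, whose size we denote by $K_N$. Taking expectations and dividing by $N$ gives, by symmetry,
\[
a+(N-1)p\,\E\big[M_1I(1-pV)^{N-2}\big]\ge\E\int_0^{K_N/N}\left(c(p)\ln\Big(1+\frac{ms}{2-p}\Big)+c(p)-1\right)ds.
\]
As $N\to\infty$, we have $c(p)\to2$ and $K_N/N\to a$ almost surely. Bounded convergence yields
\begin{equation}\label{eq:poisson}
a+m\,\E\big[M_1I\,\ee^{-mV}\big]\ge\int_0^a\big(2\ln(2+ms)+1-2\ln2\big)\,ds.
\end{equation}

To compare \eqref{eq:binomial} with \eqref{eq:poisson}, we show that $h(v)=\ee^{-mv}-(1-v)^{m-1}$ is at most $2\ee^{-2}/m$ on $[0,1]$. For $m=1$ we have $h\le0$. For $m\ge2$ we have $h(0)=0$. At $v=1$, and at every interior zero of $h'$,
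\[
h(v)=\frac{(mv-1)\ee^{-mv}}{m-1}\le\frac{\ee^{-2}}{m-1}\le\frac{2\ee^{-2}}m.
\]
Since $\E[M_1I]\le a$, we conclude that
\begin{equation}\label{eq:lower}
\E[M_1\depth(1)]\ge\int_0^a\big(2\ln(2+ms)+1-2\ln2-2\ee^{-2}\big)\,ds.
\end{equation}

It remains to bound the right side of \eqref{eq:layer}. For any function $\psi$, the derivative of $\E\psi(\Bin(n,s))$ in $s$ is $n\,\E[\psi(B_s+1)-\psi(B_s)]$, where $B_s\sim\Bin(m,s)$. Using $H_i\le\ln(i+1)+\gamma$ and Jensen's inequality, we get
\begin{equation}\label{eq:upper}
\E\sum_{i\le K}(2H_i-1)=n\int_0^a\E\big[2H_{B_s+1}-1\big]\,ds\le n\int_0^a\big(2\ln(2+ms)+2\gamma-1\big)\,ds.
\end{equation}
The last integrand in \eqref{eq:upper} exceeds the integrand in \eqref{eq:lower} by $2\gamma+2\ln2+2\ee^{-2}-2=0.811\ldots$, which proves \eqref{eq:layer}.
\end{proof}

The example with three keys in the introduction shows that $0.82$ cannot be replaced by $0$. Taking all frequencies equal gives a statement about the trees of \cite{CDF24}.

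\begin{corollary}
For $n$ i.i.d.\ pairs of key and priority with atomless marginals, the expected sum of depths is at least that of a uniformly random binary search tree minus $0.82\,n$. Here a uniformly random binary search tree is one built by inserting $n$ keys in uniformly random order.
\end{corollary}

\subsection{Fixed Frequencies and Zipfian Distributions}\label{sec:fixed}

The analysis in \cite{LLW22} fixes the frequency vector and takes the rank order to be a uniformly random permutation. We obtain this setting by giving $e_1,\dots,e_n$ i.i.d.\ keys and storing all of them. The predictor may now use the exact rank of an item together with its key. The items are then no longer identically distributed, and our error term is larger.

\begin{theorem}\label{thm:fixed}
Let $f_1\ge\dots\ge f_n\ge0$. Suppose that $e_i$ has key $X_i$ and priority $P_i$, that the pairs $(X_i,P_i)$ are independent, and that all $X_i$ have the same atomless distribution. Then
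\[
\sum_if_i\,\E\depth(e_i)\ge\sum_if_i\big(2\ln i-2\ln\ln(i+2)-5\big).
\]
\end{theorem}
\begin{proof}
Fix $K\le n$, and put $L=\lceil\ln(K+2)\rceil$ and $p=1/L$. Cut the real line into $L$ intervals, each of probability $p$ under the key distribution. The items in one interval $B$ can be generated in two stages. First draw every pair $(X_i,P_i)$ independently, conditioned on $X_i\in B$. Then keep each item independently with probability $p$. The first stage is a layout, so Lemma~\ref{lem:class} applies to the treap of $B$ with $A=\{e_1,\dots,e_K\}$.

Depths in the whole treap are at least the depths in the treap of $B$. Averaging over the $L$ intervals and using $c(p)\ge2-p$, we obtain
\[
\frac1K\sum_{i\le K}\E\depth(e_i)\ge(2-p)\ln\Big(1+\frac{pK}2\Big)-1\ge2\ln\frac K{2L}-2\ge2\ln K-2\ln\ln(K+2)-5.
\]
The second step uses $p\ln(1+K)\le1$, and the third uses $L\le2\ln(K+2)$. The last expression increases with $K$. It is therefore at least its own average over $1,\dots,K$. Summation by parts, as in Theorem~\ref{thm:general}, completes the proof.
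\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:fixed}, with Zipfian access probabilities $f_i=1/(iH_n)$, the expected cost of an access is at least $\ln n-2\ln\ln(n+2)-O(1)$.
\end{corollary}
\begin{proof}
Use $\sum_{i\le n}2(\ln i)/i=\ln^2n+O(1)$ and $H_n=\ln n+O(1)$.
\end{proof}

The learned treap costs $\ln n+O(1)$ on this distribution \cite{LLW22}, so it is optimal up to a factor $1+o(1)$ among these predictors.

\section{Improving on the Shuffle}

We return to sampled universes and show that $C(p)<2$ for every $p>0$. The priorities remain those of the learned treap, decreasing in $i$. We change only the reassigned keys, which now depend on the rank of an item in the universe.

\subsection{Dyadic Layouts}

For $k\ge0$, \emph{level} $k$ consists of the items $e_i$ with $2^k\le i<2^{k+1}$. It has $2^k$ \emph{slots} $a=0,\dots,2^k-1$, and slot $a$ carries the key $(2a+1)/2^{k+1}$. We assign items to slots independently on each level, by one of two rules. An incomplete last level is assigned as if it were complete, and the unused slots are dropped.

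\medskip\noindent\textbf{Stratified Layout:} Use a uniformly random bijection between the items and the slots of the level.

\medskip\noindent\textbf{Bit-Reversal Layout:} Draw $\sigma_k$ uniformly from $\{0,\dots,2^k-1\}$. Put $e_{2^k+j}$ in slot $(\operatorname{rev}_k(j)+\sigma_k)\bmod2^k$, where $\operatorname{rev}_k$ reverses a $k$-bit binary representation.

\medskip
Under either rule, the slot of each item is uniformly distributed. Fix a slot $a$ of a complete level $k$ and an integer $0\le\ell<2^k$. Let $S_\ell$ be the number of slots among $a+1,\dots,a+\ell$, taken modulo $2^k$, whose item has higher priority than the item in slot $a$.

In the stratified layout, $S_\ell$ is uniform on $\{0,\dots,\ell\}$. In the bit-reversal layout, let $\xi_0,\xi_1,\dots$ be the bits of $(a-\sigma_k)\bmod2^k$, starting from the least significant. They are independent and fair. Let $\nu(s)$ be the exponent of $2$ in $s$. The lowest bit that changes when we add or subtract $s$ is bit $\nu(s)$. So slot $a\pm s$ has higher priority than slot $a$ exactly when $\xi_{\nu(s)}=1$, and
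\begin{equation}\label{eq:bits}
S_\ell=\sum_{s=1}^\ell\xi_{\nu(s)}.
\end{equation}
For both layouts, the distribution of $S_\ell$ does not depend on $k$ or $a$, and it is unchanged if we look to the left of $a$.

\begin{lemma}\label{lem:level}
Let $\kappa=p(1+q)\sum_{\ell\ge0}q^\ell\,\E q^{S_\ell}$. In either layout, $\delta(e_i)\le\kappa\log_2r_i+5$ for every $i$.
\end{lemma}
\begin{proof}
Let $e_i$ be on level $k$, and let $j<k$. We first show that $e_i$ has at most $\kappa$ expected ancestors on level $j$. The keys of levels $0,\dots,j$ cut $(0,1)$ into $2^{j+1}$ equal cells. The key of $e_i$ lies in a uniformly random cell, independently of the assignment on level $j$.

Fix a slot of level $j$ and number the cells on one side of it $0,1,2,\dots$, moving away from the slot. Cell $2\ell$ is separated from the slot by $\ell$ keys of earlier levels and $\ell$ keys of level $j$. For cell $2\ell+1$ there is one more key of an earlier level. Later levels have lower priority and play no role. If $e_i$ lies in one of these two cells, the item in the slot is therefore its ancestor with probability $pq^\ell\,\E q^{S_\ell}$ or $pq^{\ell+1}\,\E q^{S_\ell}$, respectively. There are $2^j$ slots and two sides, and each cell has probability $2^{-j-1}$. The total is at most $\kappa$.

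The levels with $2^j\le1/p$ contain fewer than $2/p$ items, so they contribute at most $2$ expected ancestors altogether. The number of other levels $j<k$ is at most $\max\{0,\log_2(p2^k)\}\le\log_2r_i$. On level $k$, a slot at distance $\ell\ge1$ from that of $e_i$ is separated from it by $\ell$ keys of earlier levels. This level thus contributes at most $2p\sum_{\ell\ge1}q^\ell\le2$. Counting $e_i$ itself gives the lemma.
\end{proof}

\subsection{All Densities}

\begin{theorem}\label{thm:stratified}
Let $u(p)=(2-p)\log_2(2-p)/(1-p)$ for $p<1$, and let $u(1)=1/\ln2$. For every $p\in(0,1]$, the stratified layout has $\delta(e_i)\le u(p)\ln r_i+5$ for all $i$. Moreover, $u(p)<2$ and
\[
c(p)\le C(p)\le u(p)<1.01\,c(p).
\]
\end{theorem}
\begin{proof}
For $p=1$ we have $\kappa=1$ and $u(1)=c(1)$. For $p<1$ we have $\E q^{S_\ell}=(1-q^{\ell+1})/(p(\ell+1))$, so
\[
\kappa=(1+q)\sum_{\ell\ge0}\frac{q^\ell-q^{2\ell+1}}{\ell+1}=\frac{1+q}q\ln\frac{1-q^2}{1-q}=u(p)\ln2.
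\]
Lemma~\ref{lem:level} gives the depth bound and hence $C(p)\le u(p)$. The lower bound on $C(p)$ is Theorem~\ref{thm:general}.

To compare the constants, let $g(t)=(1-\ee^{-t})/t=\int_0^1\ee^{-st}\,ds$. This function is strictly decreasing, and it is log-convex by the Cauchy--Schwarz inequality. With $\alpha=\ln(1+q)=\ln2-\beta$, we have
\[
u(p)=\frac1{g(\alpha)\ln2},\qquad c(p)=2g(\beta).
\]
Since $\alpha<\ln2$, we get $u(p)<1/(g(\ln2)\ln2)=2$. Log-convexity gives
\[
\frac{u(p)}{c(p)}\le\frac1{2\ln2\cdot g(\frac12\ln2)^2}=\frac{\ln2}{8(1-2^{-1/2})^2}=1.0099\ldots<1.01.\qedhere
\]
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Sampling probability $p$ & $\to0$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $1$\\
\midrule
Shuffled learned treap \cite{LLW22} & 2 & 2 & 2 & 2 & 2 & 2\\
Stratified layout, $u(p)$ & 2 & 1.955 & 1.884 & 1.755 & 1.610 & 1.443\\
Lower bound for every layout, $c(p)$ & 2 & 1.950 & 1.872 & 1.738 & 1.596 & 1.443\\
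\bottomrule
\end{tabular}
\caption{The coefficient of $\ln r_i$ in the expected access cost, rounded to three decimals.}
\label{tab:constants}
\end{table}

Table~\ref{tab:constants} lists some values. If all frequencies are equal and $N+1$ is a power of two, the ranks can be assigned to the items so that the layout preserves their original order. In that case the improvement comes from the priorities alone.

\subsection{Sparse Samples}

As $p\to0$, we have $u(p)=2-(1/\ln2-1)p+O(p^2)$, whose slope is about $-0.443$. The lower bound has slope $-\frac12$. The bit-reversal layout closes this gap.

\begin{theorem}\label{thm:reversal}
For $p\le\frac12$, the bit-reversal layout has
\[
\delta(e_i)\le\Big(2-\frac p2+O\big(p^2\log(1/p)\big)\Big)\ln r_i+5
\]
for all $i$, with an absolute implied constant. Hence $C(p)=2-p/2+O(p^2\log(1/p))$.
\end{theorem}
\begin{proof}
Write $q=\ee^{-\lambda}$, so that $0<\lambda<1$. For integers $m\ge1$, let $G(m)=\sum_{\ell\ge0}q^{m\ell}\,\E q^{S_\ell}$. Then $\kappa=p(1+q)G(1)$ and $G(m)\le1/(1-q^m)$. By \eqref{eq:bits}, $S_\ell$ is the sum of $\xi_0\lceil\ell/2\rceil$ and an independent copy of $S_{\lfloor\ell/2\rfloor}$. Splitting on $\xi_0$ and on the parity of $\ell$ gives
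\begin{equation}\label{eq:rec}
G(m)=\frac{1+q^m}2\,G(2m)+\frac{1+q^{m+1}}2\,G(2m+1).
\end{equation}

We rescale $G$ so that \eqref{eq:rec} becomes nearly an average. Let $s(x)=\sinh(x)/x$, let $\eta=\lambda/4$, let $x_m=(2m+1)\eta$, and define
\[
R(m)=\frac{\lambda\,\ee^{-x_m}s(x_m)}{\ln(1+1/m)}\,G(m).
\]
Fix $m$ and write $x=x_m$. Since $x_{2m}=2x-\eta$ and $x_{2m+1}=2x+\eta$, equation \eqref{eq:rec} reads
\[
R(m)=\pi_0\,\theta(-\eta)\,R(2m)+\pi_1\,\theta(\eta)\,R(2m+1),
\]
where
\[
\pi_j=\frac{\ln(1+1/(2m+j))}{\ln(1+1/m)},\qquad\theta(t)=\frac{\cosh(x+t)\,s(x)}{s(2x+t)}.
\]
Here $\pi_0+\pi_1=1$ and $\pi_0\ge\pi_1$. Also $\theta(0)=1$, because $s(2x)=s(x)\cosh x$.

The function $\ln s$ is increasing and convex on $(0,\infty)$, and $(\ln\cosh)''\le1$. Thus $(\ln\theta)''\le1$ on $[-\eta,\eta]$, and
\[
\tau:=(\ln\theta)'(0)=\tanh x-(\ln s)'(2x)=\frac1{2x}-\frac1{\sinh2x}
\]
lies in $[0,1]$. It follows that
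\[
\pi_0\theta(-\eta)+\pi_1\theta(\eta)\le\ee^{\eta^2/2}\big(\pi_0\ee^{-\tau\eta}+\pi_1\ee^{\tau\eta}\big)\le\ee^{\eta^2/2}\cosh(\tau\eta)\le\ee^{\eta^2}.
\]
Hence $R(m)\le\ee^{\eta^2}\max\{R(2m),R(2m+1)\}$.

We also have $R(m)\le G(m)$, because $\lambda\ee^{-x_m}s(x_m)\le\lambda/(2x_m)=1/(m+\frac12)\le\ln(1+1/m)$. After $T=\lceil2\log_2(1/\lambda)\rceil$ steps of the recursion from $m=1$, every argument is at least $\lambda^{-2}$. Therefore
\[
R(1)\le\frac{\ee^{T\eta^2}}{1-\ee^{-1/\lambda}}=1+O\big(p^2\log(1/p)\big).
\]
Finally, $s(x_1)\ge1$ and $x_1=3\lambda/4$, so
\[
\frac\kappa{\ln2}\le\frac p\lambda\,(2-p)\,\ee^{3\lambda/4}R(1)\le2\Big(1-\frac p2\Big)^2\Big(1+\frac{3p}4\Big)+O\big(p^2\log(1/p)\big).
\]
The right side is $2-p/2+O(p^2\log(1/p))$. Lemma~\ref{lem:level} gives the depth bound, and Theorem~\ref{thm:general} gives the matching lower bound on $C(p)$.
\end{proof}

\section{Conclusion}

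The constant $2$ in the depth of a learned treap is the price of choosing priorities without knowing which items will be stored. For i.i.d.\ items with continuous keys, exact frequencies and a shuffle are already within one comparison per access of the best predictor that scores items individually. For a sample from a known universe, the price falls as the sample becomes denser, and we have determined it to within $1\%$ at every density.

Three questions remain. We do not know the exact value of $C(p)$ for $0<p<1$. We do not know whether the $\ln\ln$ term in Theorem~\ref{thm:fixed} can be replaced by a constant. Finally, our layouts for unequal frequencies reassign the keys, as the shuffle does, and it would be useful to know how much of their gain survives when the original order must be kept.

\end{document}
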